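# A $(1+\varepsilon)$-approximation for the minimum enclosing ball problem on sparse points in $\mathbb{R}^d$

Claude

*Autonomous unpublished manuscript*

## Abstract

The minimum enclosing ball problem (MEB) asks for the smallest ball containing $n$ given points in $\mathbb{R}^d$. Kim and Schwarzwald [12] approximate it within a factor $1+\varepsilon$ in time $O(nd/\varepsilon)$. Measured against the number $N\le nd$ of non-zero input coordinates, acceleration lowers the exponent of $1/\varepsilon$ to $1/2$. Recent algorithms for the closely related maximum margin problem [10, 11] correspond to the exponent $1/3$.

We give a randomized algorithm with running time $\tilde O(N/\varepsilon^{2/11}+N^{9/10}n^{1/10}/\varepsilon^{1/5}+s/\varepsilon^{O(1)})$, where each point has at most $s$ non-zero coordinates. The first two terms are always $O(N/\varepsilon^{1/5})$. The last term has a large exponent, so the improvement applies to large sparse inputs. The method extends to the maximum margin problem.

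## 1 Introduction

For a set $P$ of $n$ points in $\mathbb{R}^d$, the *minimum enclosing ball problem* (MEB), or 1-center problem, is to find the ball $B(c^*,r^*)$ of least radius that covers $P$. Bădoiu and Clarkson [2] gave $(1+\varepsilon)$-approximations for arbitrary $d$, based on core-sets and on gradient descent. The gradient-descent algorithm of Kim and Schwarzwald [12] takes time $O(nd/\varepsilon)$, a bound also obtained by Panigrahy [18]. Saha et al. [19] achieved $\tilde O(nd/\sqrt\varepsilon)$. With randomization, Allen-Zhu et al. [1] obtained $\tilde O(nd+n\sqrt{d/\varepsilon})$ and Carmon et al. [5] obtained $\tilde O(nd+nd^{2/3}/\varepsilon^{1/3}+d/\varepsilon)$.

High-dimensional data is often sparse, and its size is then the number $N$ of non-zero coordinates. Clarkson et al. [8] need time $\tilde O(N+n/\varepsilon^2+d/\varepsilon)$. Carmon et al. [6] need $\tilde O(N+\sqrt{N\cdot\mathrm{rcs}/\varepsilon})$, where rcs is the largest number of non-zeros in a row or column of the input and can be as large as $n$. Interior point methods for linear programs have leading terms $N\sqrt d$ [14] and $nd$ [21].

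MEB with accuracy $\varepsilon$ corresponds to a maximum margin problem with accuracy $\gamma\approx\sqrt\varepsilon$. Karmarkar et al. solve the latter with $\tilde O(\gamma^{-2/3})$ matrix-vector products [11] and in time $\tilde O(N\gamma^{-2/3}+\gamma^{-2})$ [10]. Up to logarithmic factors, deterministic algorithms need that many products [13]. We know of no earlier bound whose leading term is $N/\varepsilon^c$ with $c<1/3$ on general sparse inputs.

We obtain $c=1/5$, and $c=2/11$ once $N/n\ge\varepsilon^{-2/11}$. The price is randomization and an additive term $s/\varepsilon^{O(1)}$, whose exponent we do not optimize. For dense inputs we claim no improvement on the best known bounds.

Several ingredients come from earlier work. We enlarge a random sample by violated constraints, following Clarkson [7]. We select points by a regularized Steiner point, whose stability is the basis of convex body chasing [4, 20] and has been used in first-order optimization [15, 16]. We maintain inner products with a running average on several scales and halve the error in stages, as in [5]. We sample coordinates as in [8]. Our contribution is a way to separate frequent from rare coordinates, using a variant of $\ell_1$ Lewis weights [9], so that one sequence of Steiner points moves slowly in both parts.

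## 2 An algorithm for the Euclidean 1-center problem on sparse points

This section proves the following theorem.

▶ **Theorem 2.1.** *Let $0<\varepsilon\le1$. Let $P\subset\mathbb{R}^d$ consist of $n$ points, given as lists with at most $s$ non-zero coordinates each and at most $N\ge n$ in total. With high probability, a $(1+\varepsilon)$-approximation of the minimum enclosing ball can be computed in time*
$$\tilde O\left(\frac{N}{\varepsilon^{2/11}}+\frac{N^{9/10}n^{1/10}}{\varepsilon^{1/5}}+\frac{s}{\varepsilon^{O(1)}}\right).$$

We work on a real RAM that can draw uniform and Gaussian random numbers, and we discard unused coordinates. The notation $\tilde O$ hides powers of $\log(N/\varepsilon)$, or of $\log(N/\gamma)$ when the accuracy is $\gamma$. High probability means that the failure probability is an arbitrary inverse polynomial in the same quantity. We write poly for $\tilde O(\gamma^{-O(1)})$, $\mathbb B$ for the unit ball, and $\|\cdot\|$ for the Euclidean and operator norms.

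At the end of the section we reduce MEB to a few instances of the following feasibility problem.

▶ **Proposition 2.2.** *Let $0<\gamma\le1/100$. For $i=1,\dots,n$ let $u_i(v)=a_i\cdot v+b_i$, where $|b_i|\le1$ and $a_i\in\mathbb B$ has at most $s_i$ non-zero coordinates. Let $1\le s_i\le s$ and $N=\sum_i s_i$. Let $\varphi$ be a convex quadratic function with diagonal Hessian that is 1-Lipschitz on $\mathbb B$ and whose linear part involves $q$ coordinates. Let the integers $1\le k\le R\le\lceil\gamma^{-2/5}\rceil$ satisfy $k\le N/n$ and*
$$\min\left\{\frac nN,\ \frac1{R^2\sqrt k}\right\}\le\gamma^2R^3.\tag{1}$$
*There is a randomized algorithm with the following properties.*

1. *It always stops in time $\tilde O(NR+q\gamma^{-18})+s\cdot\mathrm{poly}$.*
2. *Any vector it returns is supported on those $q$ coordinates and $\tilde O(\gamma^{18}N)+s\cdot\mathrm{poly}$ others.*
3. *Suppose some $v^*\in\mathbb B$ has $\varphi(v^*)\le-\gamma$ and $u_i(v^*)\ge\gamma$ for all $i$. Then with probability at least $1/2$ it returns $z\in\mathbb B$ with $\varphi(z)\le\gamma$ and $u_i(z)\ge-\gamma$ for all $i$.*

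In the lemmas below we assume that $v^*$ exists. We also assume $s_i\ge k$, because adding $k$ to each $s_i$ at most doubles $N$ and $s$ and preserves (1). Put
$$D=\lceil R^2\sqrt k\,\rceil=O(1/\gamma),\qquad \Lambda=D/R,\qquad T=\lceil20/\gamma\rceil.$$
Call the $D$ coordinates that occur in the most vectors $a_i$ *heavy*, adding dummy coordinates if $d<D$. Call the others *light*. By (1), a light coordinate occurs in at most $\gamma^2R^3N$ vectors.

The algorithm keeps a small set $A$ of constraints, which defines the convex set
$$K(A)=\{v\in\mathbb B:\ \varphi(v)\le0,\ u_i(v)\ge0\text{ for all }i\in A\}.$$
In step $t$ it approximates a particular point of $K(A)$, the *leader*, by a point $\hat v_t$. A constraint joins $A$ once its accumulated value
$$S_i(t)=\frac1T\sum_{t'\le t}\frac{u_i(\hat v_{t'})}{\sigma_i}$$
becomes too negative, where $\sigma_i$ is its current tolerance. Evaluating every $S_i(t)$ would cost $NT$. The leaders will move so slowly that $\tilde O(NR)$ suffices.

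**Algorithm 1** SteinerFeasible

```
Q ← sample of Lemma 2.3;  A ← Q;  z ← 0;  δ ← 1
while δ > γ do                                   (one phase)
    σ_i ← u_i(z) + 2δ  and  ā_i ← a_i/σ_i  for all i
    compute the weights of Lemma 2.4;  x_0 ← 0
    for t = 1 to T do
        v̂_t ← approximate leader of K(A)         (Lemma 2.6)
        x_t ← x_{t−1} + v̂_t/T
        add to A every i with S_i(t) ≤ −1/4      (Lemma 2.9)
    z ← (z + x_T)/2;  δ ← 3δ/4
return z
```

We first construct the sample, the weights and the leaders. We then prove correctness and implement the update of $A$.

Let $Q$ be a multiset of $m$ independent indices, where $i$ is drawn with probability $s_i/N$. Write $\operatorname{avg}_Q$ for the mean over $j\in Q$, and let $\operatorname{avg}f=\sum_is_if(i)/N$.

▶ **Lemma 2.3.** *For a suitable $m=\mathrm{poly}$, the following hold with high probability.*

*(a) If $v\in\mathbb B$ and $u_j(v)\ge-\gamma/20$ for all $j\in Q$, then $\sum_{i:\,u_i(v)\le-\gamma/10}s_i\le\gamma^{19}N$.*

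*(b) For all $z\in\mathbb B$, $\delta\in[\gamma,1]$ and $W\in\mathbb{R}^{d\times D}$ with $\|W\|\le1$, the function $f(i)=\|W^\top a_i\|/\max\{\delta,u_i(z)+2\delta\}$ satisfies $\operatorname{avg}f\le\operatorname{avg}_Qf+1$.*

**Proof.** For (a), consider the function $f(i)$ that is 1 for $u_i(v)\le-\gamma/10$, is 0 for $u_i(v)\ge-\gamma/20$, and is linear in $u_i(v)$ in between. It suffices to show $|\operatorname{avg}f-\operatorname{avg}_Qf|\le\gamma^{19}$ for all functions of both kinds. Their values lie in $[0,1/\gamma]$. Each $f(i)$ is a $\gamma^{-O(1)}$-Lipschitz function of $\delta$ and of the inner products of $a_i$ with at most $D+1$ vectors from $\mathbb B$.

We use the perceptron covering argument, see [22]. Given $x\in\mathbb B$ and $\alpha>0$, start with $x'=0$. While $|a_i\cdot(x-x')|>\alpha$ for some $i$, add $\pm\alpha a_i$ to $x'$, with the sign of this inner product. Each step lowers $\|x-x'\|^2$ by at least $\alpha^2$. Hence $(2n+1)^{1/\alpha^2}$ cubes of side $2\alpha$ cover $\{(a_i\cdot x)_i:x\in\mathbb B\}$.

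Taking $\alpha=\gamma^{O(1)}$ shows that our functions have a $(\gamma^{19}/3)$-net of size $\exp(\mathrm{poly})$ in the maximum norm. Hoeffding's inequality and a union bound finish the proof. ◀

Fix such a sample. Each phase starts with the invariant
$$\varphi(z)\le\delta,\qquad u_i(z)\ge-\delta\ \text{ for all }i,\qquad \operatorname{avg}_Q\frac{u_j(v)}{\sigma_j}\le5\ \text{ for all }v\in K(A).\tag{2}$$
It holds for $z=0$ and $\delta=1$, because $\varphi(0)\le\varphi(v^*)+1$, $\sigma_j\ge1$ and $u_j\le2$ on $\mathbb B$. Now consider one phase that starts with (2). Then $\sigma_i\ge\delta>\gamma$ and $\|\bar a_i\|\le1/\gamma$.

For weights $w_j\in(0,1]$, $j\in Q$, let
$$H=\Lambda I+\operatorname{avg}_Q w_j\bar a_j\bar a_j^\top.$$
In the inner product defined by $H$, take the orthogonal complement of the space of vectors supported on light coordinates. Let the columns of $W\in\mathbb{R}^{d\times D}$ be an orthonormal basis of it, so that $W^\top HW=I$ and $\|W\|\le\Lambda^{-1/2}\le1$. Put
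$$\Pi=WW^\top H,\qquad\lambda_i=\|W^\top\bar a_i\|.$$
For every $v$, the vector $v-\Pi v$ is supported on light coordinates.

▶ **Lemma 2.4.** *In time $s\cdot\mathrm{poly}$ one can find weights, and the corresponding $W$, such that $w_j\lambda_j\le2\sqrt D$ for all $j\in Q$ and $\operatorname{avg}\lambda_i=\tilde O(\sqrt D)$.*

**Proof.** Start with all weights equal to 1. While some $j$ has $w_j\lambda_j>2\sqrt D$, halve $w_j$ and recompute $W$.

For $y\in\mathbb{R}^D$, let $Zy$ minimize $v^\top Hv$ among the vectors $v$ with heavy coordinates $y$. The map $Z$ is linear, and its range is that of $W$. Put $\Sigma=Z^\top HZ$. Then
$$\Lambda I\preceq\Sigma\preceq(\Lambda+\gamma^{-2})I,\qquad \lambda_j^2=\bar a_j^\top Z\Sigma^{-1}Z^\top\bar a_j.$$
If halving $w_j$ produces $H'$ and $\Sigma'$, minimality gives $\Sigma'\preceq Z^\top H'Z$. Therefore
$$\ln\det\Sigma'-\ln\det\Sigma\le\ln\Big(1-\frac{w_j\lambda_j^2}{2m}\Big)\le-\frac{2D}{mw_j}.$$
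Meanwhile $\operatorname{avg}_Q(1/w)$ grows by $1/(mw_j)$. Thus $\ln\det\Sigma+2D\operatorname{avg}_Q(1/w)$ never increases, and $\operatorname{avg}_Q(1/w)\le1+\ln(2/\gamma)$ throughout.

So there are $\tilde O(m)$ halvings, and at the end $\operatorname{avg}_Q\lambda_j\le2\sqrt D\operatorname{avg}_Q(1/w)=\tilde O(\sqrt D)$. Lemma 2.3(b) transfers this bound to $\operatorname{avg}\lambda_i$. All computations take place in the span of the sampled vectors and the heavy unit vectors. This space has dimension at most $m+D$ and involves at most $ms+D$ coordinates. ◀

With these weights, define
$$\mu=20\sqrt{2D\ln(2m)},\qquad M=\frac1\mu\operatorname{avg}_Qw_jW^\top\bar a_j\bar a_j^\top,\qquad\|v\|_*=\|v\|+\frac{\|W^\top Hv\|}{\sqrt\Lambda}.$$
Since $W^\top H=\Lambda W^\top+\mu M$ and $\|W^\top Hv\|^2\le v^\top Hv$, we have
$$\|v\|_*\le2\|v\|+\frac{\mu}{\sqrt\Lambda}\|Mv\|\qquad\text{and}\qquad\|v\|_*\le\frac3\gamma\|v\|.\tag{3}$$
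Note that $\mu/\sqrt\Lambda=\tilde O(\sqrt R)$.

Let $K_1\supseteq\dots\supseteq K_T$ be the sets $K(A)$ at the starts of the steps of the phase. For a standard Gaussian vector $g\in\mathbb{R}^D$, let
$$G_g(v)=g\cdot Mv-\tfrac12\|v\|^2+\operatorname{avg}_Q\ln(u_j(v)+\delta).$$
Let $v_t(g)$ be its unique maximizer on $K_t$, and let $F_t(g)$ be the maximum. The *leader* is $v_t=\mathbb E_g\,v_t(g)\in K_t$, and its *potential* is $\Phi_t=\mathbb E_gF_t(g)$. The next lemma is the central property of the construction.

▶ **Lemma 2.5.** *The potential is non-increasing, and $\Phi_1-\Phi_T=\tilde O(1)$. For $t\le t'$ and $\Delta=\Phi_t-\Phi_{t'}$,*
$$\|v_t-v_{t'}\|_*\le\tilde O\big(\sqrt\Delta+\sqrt R\,\Delta\big)+\gamma^2.\tag{4}$$
*Moreover, every $v\in K_t$ satisfies*
$$\operatorname{avg}_Q\frac{u_j(v)+\delta}{u_j(v_t)+\delta}\le\frac94.\tag{5}$$

**Proof.** Let $X(g)=\max_{v,v'\in K_1}g\cdot M(v-v')$. On $K_1$ we have $u_j\ge0$ for $j\in Q$, so (2) gives $\operatorname{avg}_Q|\bar a_j\cdot(v-v')|\le10$ for $v,v'\in K_1$. Hence
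$$X(g)\le\frac{10}\mu\max_{j\in Q}|w_j\,g\cdot W^\top\bar a_j|.$$
By Lemma 2.4, these $m$ Gaussians have standard deviation at most $2\sqrt D$. Thus $\mathbb EX\le1$ and $X\le\|g\|$.

Let $Y=F_t-F_{t'}$, so that $\mathbb EY=\Delta$. Because the sets are nested,
$$0\le Y\le X+\tfrac12+\ln(3/\gamma).$$
This proves the claims about the potential and gives $\mathbb EY^2=\tilde O(D)$.

Strong concavity of $G_g$ gives $Y\ge\frac12\|v_t(g)-v_{t'}(g)\|^2$, and therefore $\|v_t-v_{t'}\|\le\sqrt{2\Delta}$.

The function $F_t$ is Lipschitz with gradient $Mv_t(g)$. Gaussian integration by parts yields $M(v_t-v_{t'})=\mathbb E[gY]$. For a unit vector $e$ and $\alpha\ge0$ we have $\mathbb E(e\cdot g-\alpha)_+^2\le\exp(-\alpha^2/2)$. Since $Y\ge0$, the Cauchy–Schwarz inequality gives
$$\mathbb E[(e\cdot g)Y]\le\alpha\Delta+\exp(-\alpha^2/4)\sqrt{\mathbb EY^2}.$$
For a suitable $\alpha=\tilde O(1)$, the last term is at most $\gamma^2\sqrt\Lambda/\mu$. Now (3) gives (4).

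Finally, let $v\in K_t$ and $y=v_t(g)$. The optimality condition $\nabla G_g(y)\cdot(v-y)\le0$ implies
$$\operatorname{avg}_Q\frac{u_j(v)+\delta}{u_j(y)+\delta}\le1+y\cdot(v-y)+X(g)\le\frac54+X(g).$$
The left side is convex in $y$, so Jensen's inequality gives (5). ◀

▶ **Lemma 2.6.** *With high probability, one can compute $\hat v_t\in\mathbb B$ with $\|\hat v_t-v_t\|\le\gamma^3$ in time $\tilde O\big(\gamma^{-17}(q+\sum_{i\in A}s_i)\big)+s\cdot\mathrm{poly}$. It is supported on the $q$ coordinates from $\varphi$ and on those of the vectors $a_i$, $i\in A$.*

**Proof.** Fix $g$, and extend $\ln(u+\delta)$ to $u<0$ by its tangent at 0. Then $G_g$ is 1-strongly concave and $L$-Lipschitz on $\mathbb B$, where $L=(\|g\|+2)/\gamma$. Let
$$V(v)=\max\{0,\ \varphi(v),\ \max_{i\in A}(-u_i(v))\}.$$
Moving $v$ a fraction $V(v)/(V(v)+\gamma)$ of the way to $v^*$ gives a point of $K_t$ within distance $2V(v)/\gamma$. So $v_t(g)$ also maximizes $G_g-3LV/\gamma$ over $\mathbb B$.

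On a 1-strongly concave, $L'$-Lipschitz function, $r$ steps of the projected subgradient method give value error $O(L'^2/r)$ [3, Theorem 3.9], and hence distance $O(L'/\sqrt r)$ from the maximizer. Here $L'^2=\tilde O(\gamma^{-5})$ with high probability, so $\tilde O(\gamma^{-11})$ steps give distance $\gamma^3/2$. Started at 0, the iterates have the stated support. Each step costs $O(q+ms+\sum_{i\in A}s_i)$.

Average the results for $\tilde O(\gamma^{-6})$ independent choices of $g$. By the bounded differences inequality, the sampling error is at most $\gamma^3/2$ with high probability. ◀

▶ **Lemma 2.7.** *If all $\hat v_t$ have this accuracy, the phase preserves (2). Moreover, the indices $i$ with $S_i(t)\le-1/10$ for some $t$ satisfy $\sum_i s_i=O(\gamma^{18}N)$.*

**Proof.** One step lowers $S_i$ by at most $2/(T\gamma)\le1/10$. Once $i$ belongs to $A$, we have $u_i(\hat v_t)\ge-\gamma^3$, so all later steps together lower $S_i$ by at most $\gamma^2$. Hence $S_i(T)\ge-1/2$, which means $u_i(x_T)\ge-\sigma_i/2$. For $z'=(z+x_T)/2$ we obtain
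$$u_i(z')\ge\frac{u_i(z)}4-\frac\delta2\ge-\frac{3\delta}4,\qquad\varphi(z')\le\frac{\delta+\gamma^3}2\le\frac{3\delta}4.$$

Let $\bar v=\frac1T\sum_tv_t$. The next tolerances satisfy $\sigma_j'=u_j(z')+3\delta/2\ge(u_j(\bar v)+\delta)/2$. By convexity, (5) holds for every $v\in K_T$ with $\bar v$ in place of $v_t$. Thus $\operatorname{avg}_Qu_j(v)/\sigma_j'\le9/2$, which proves (2) for the next phase.

If $S_i(t)\le-1/10$, then $u_i(\hat v_{t'})\le-\gamma/10$ for some $t'$. Applying Lemma 2.3(a) to each of the $T$ points $\hat v_{t'}$ gives the second claim. ◀

It remains to find the constraints that join $A$. We use the following estimator.

▶ **Lemma 2.8.** *Let $\kappa\le1$ with $1/\kappa=\tilde O(1)$. After randomized preprocessing in time $\tilde O(Nk)+s\cdot\mathrm{poly}$, one can answer the following query. The input is a number $h\le1/R$ and a vector $e$ with $\|e\|_*\le h^{3/2}$, chosen independently of the preprocessing. The output lists the non-zero entries of a vector that, with high probability, is within $\kappa$ of $(\bar a_i\cdot e)_i$ in every entry. The expected time is $\tilde O(N(Rh)^{3/2}+|\operatorname{supp}e|)+s\cdot\mathrm{poly}$.*

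**Proof.** We estimate the contributions of $\Pi e$ and $e-\Pi e$ separately, each within $\kappa/2$.

We use the Johnson–Lindenstrauss lemma in the following form. For fixed $x,y$ and $0<\alpha\le1$, the mean of $(g\cdot x)(g\cdot y)$ over $\tilde O(\alpha^{-2})$ Gaussian vectors $g$ is within $\alpha\|x\|\|y\|$ of $x\cdot y$, with high probability. For one $g$, all numbers $\bar a_i\cdot Wg$ can be found in time $O(N)+s\cdot\mathrm{poly}$. In the preprocessing we use $\tilde O(1)$ vectors $g$ to find estimates $\tilde\lambda_i\in[\lambda_i,2\lambda_i]$, and we sort the indices by them. We then store the numbers $\bar a_i\cdot Wg$ for $\tilde O(k)$ further vectors $g$.

Put $\theta_i=\tilde\lambda_i\sqrt\Lambda\,h^{3/2}/\kappa$. In the product
$$\bar a_i\cdot\Pi e=(W^\top\bar a_i)\cdot(W^\top He),$$
the norms of the two factors multiply to at most $\kappa\theta_i$. There are three cases.

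- If $\theta_i\le1/2$, the estimate 0 suffices, and we do not visit $i$.
- If $1/2<\theta_i\le\sqrt k$, we use $\tilde O(\theta_i^2)$ of the stored numbers.
- If $\theta_i>\sqrt k$, we evaluate $\bar a_i\cdot\Pi e$ exactly in time $O(s_i)$.

Since $k\le s_i$, each case costs $\tilde O(s_i\theta_i/\sqrt k)$. By Lemma 2.4, the total is
$$\tilde O\big(N\sqrt{D\Lambda/k}\;h^{3/2}\big)=\tilde O\big(N(Rh)^{3/2}\big).$$

The vector $y=e-\Pi e$ is supported on light coordinates, and $\|y\|\le\|e\|_*\le h^{3/2}$. Let $\zeta=\kappa\gamma/4$. Keep each coordinate $y_\nu$ independently with probability $\min\{1,y_\nu^2/\zeta^2\}$, and divide it by that probability. The inner product of the result with $\bar a_i$ has mean $\bar a_i\cdot y$ and variance at most $\zeta^2\|\bar a_i\|^2\le\kappa^2/16$. Its error therefore exceeds $\kappa/2$ with probability at most $1/4$.

In expectation at most $h^3/\zeta^2$ coordinates are kept, and each occurs in at most $\gamma^2R^3N$ vectors. So all non-zero inner products are found in expected time $\tilde O(N(Rh)^3)$, which is within the bound because $Rh\le1$. For each $i$ we take the median of $\tilde O(1)$ repetitions. ◀

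▶ **Lemma 2.9.** *With high probability, all updates of $A$ in a phase can be performed correctly. The expected time is $\tilde O(NR+Tq)+s\cdot\mathrm{poly}$.*

**Proof.** Consider the run in which all updates are correct. Let $h_l=2^{-l}/R$ for $l=0,\dots,J$, where $J$ is the first index with $h_J\le1/T$. Then $h_J\ge\gamma/42$.

We divide the steps into nested *windows* of levels $0,\dots,J$. Let $t_l$ be the first step of the current window of level $l$. Step 1 starts a window on every level. A later step $t$ starts a window of level $l$ if it starts one of level $l-1$, if $t-t_l\ge Th_l$, or if $\|\hat v_t-\hat v_{t_l}\|_*>\sqrt{h_l}$. In particular, $t_J$ is always the current step.

The second condition occurs at most $1/h_l$ times. When the third occurs, (3) and (4) show that $\Delta=\Phi_{t_l}-\Phi_t$ satisfies
$$\tilde O\big(\sqrt\Delta+\sqrt R\,\Delta\big)\ge\sqrt{h_l}-7\gamma^2\ge\sqrt{h_l}/2.$$
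As $h_l\le1/R$, this forces $\Delta\ge h_l/\tilde O(1)$. The potential drops by $\tilde O(1)$ in total. Adding the windows inherited from coarser levels, we get $\tilde O(1/h_l)$ windows of level $l$.

Let $E_l(t)=x_{t_l}+\frac{t-t_l}T\hat v_{t_l}$ be the linear extrapolation from step $t_l$. Then $E_J(t)=x_t$ and
$$E_{l+1}(t)-E_l(t)=e+\frac{t-t_{l+1}}{Th_l}\,e',$$
where
$$e=\frac1T\sum_{t_l<t'\le t_{l+1}}(\hat v_{t'}-\hat v_{t_l}),\qquad e'=h_l(\hat v_{t_{l+1}}-\hat v_{t_l}).$$
Both vectors are known at step $t_{l+1}$ and have $\|\cdot\|_*$-norm at most $h_l^{3/2}$. The coefficient of $e'$ lies in $[0,1]$.

When a window of level 0 starts, we compute all affine functions $t\mapsto\bar a_i\cdot E_0(t)$ exactly. When a window of level $l+1$ starts, we apply Lemma 2.8 to $e$ and $e'$ with $\kappa=1/(40J)$. Since $S_i(t)=\bar a_i\cdot x_t+tb_i/(T\sigma_i)$, summing over the levels gives estimates $\tilde S_i(t)$ with error at most $1/20$. They cost
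$$\tilde O\Big(Nk+NR+\sum_l\frac{N(Rh_l)^{3/2}}{h_l}\Big)=\tilde O(NR).$$
We also perform $\tilde O(T)$ operations on vectors whose supports are bounded by Lemmas 2.6 and 2.7. These fit the claimed time.

Each $\tilde S_i$ is an affine function of $t$. It changes only when a window of level 0 starts, or when a window whose output lists $i$ starts or ends. A priority queue can therefore report the first step with $\tilde S_i(t)\le-1/5$, at logarithmic cost per change. From that step on, we evaluate $S_i(t)$ exactly. This detects every $i$ with $S_i(t)\le-1/4$. A reported index has $S_i(t)\le-1/10$ when it is reported, so by Lemma 2.7 the exact evaluations cost $O(T\gamma^{18}N)=O(N)$.

The run with correct updates does not depend on the random choices of the estimator. Hence all estimates along it are accurate with high probability. In that event the implemented run coincides with it, by induction on $t$. ◀

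**Proof of Proposition 2.2.** There are $O(\log(1/\gamma))$ phases. If no randomized step fails, Lemma 2.7 shows that the output has the required accuracy and that
$$\sum_{i\in A}s_i\le ms+\tilde O(\gamma^{18}N).$$
Lemmas 2.6 and 2.9 then give the support bound, and they bound the expected time up to the first failure.

We abort if the time exceeds four times this bound, if $A$ violates the size bound, or if some $\sigma_i<\delta$. Properties 1 and 2 then hold even if $v^*$ does not exist. Property 3 follows from Markov's inequality and a union bound. ◀

**Proof of Theorem 2.1.** Translate $P=\{p_1,\dots,p_n\}$ so that a point with the fewest non-zero coordinates becomes the origin. This at most doubles $N$ and $s$. Unless all points coincide, scale so that $\max_i\|p_i\|=1$. Then $1/2\le r^*\le1$ and $\|c^*\|\le1$.

Let $f(x)=\max_i\|x-p_i\|^2$ and $f^*=(r^*)^2$. Since $f(x)-\|x\|^2$ is convex,
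$$f(x)\ge f^*+\|x-c^*\|^2.\tag{6}$$

We maintain a center $c$ and a number $\rho$ with $f(c)\le f^*+\rho^2$, starting from $c=0$ and $\rho=1$. Each stage halves $\rho$. We stop once $\rho^2\le\varepsilon/2$, for then $f(c)\le(1+2\varepsilon)f^*\le(1+\varepsilon)^2f^*$. Put $\gamma=\sqrt\varepsilon/1000$, so that $\gamma\le\rho/640$ in every stage.

Consider one stage. By (6), $\|c\|\le2$ and $y^*=(c^*-c)/\rho$ lies in $\mathbb B$. Define
$$\beta_i=\frac{f(c)-\|c-p_i\|^2}{2\rho}\ge0,\qquad\psi(y)=c\cdot y+\frac\rho2\|y\|^2.$$
Expanding the squares gives
$$f(c+\rho y)=f(c)+2\rho\Big(\psi(y)-\min_i(p_i\cdot y+\beta_i)\Big).\tag{7}$$
Let $\tau^*=(f^*-f(c))/(2\rho)\in[-\rho/2,0]$. We try all 19 multiples $\tau$ of $\rho/32$ in $[-\rho/2,\rho/16]$. One of them satisfies $\rho/32\le\tau-\tau^*\le\rho/16$.

Add one coordinate $\omega$, write $(y,\omega)=2v$, and set
$$u_i(v)=\frac{p_i\cdot y-\omega}{10}+\min\Big\{1,\frac{\beta_i}{10}\Big\},\qquad\varphi(v)=\frac{\psi(y)-\omega-\tau}{10}.$$
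Here $\|a_i\|\le\sqrt2/5$, and $\varphi$ is $(\sqrt{17}/5)$-Lipschitz on $\mathbb B$.

Let $\omega^*=\min_i(p_i\cdot y^*+\beta_i)-\rho/64$. Since some $\beta_i$ is 0, we have $|\omega^*|\le65/64$, so $v^*=(y^*,\omega^*)/2$ lies in $\mathbb B$. It satisfies $u_i(v^*)\ge\gamma$ for all $i$. For the correct $\tau$, equation (7) also gives $\varphi(v^*)\le-\gamma$. With probability at least $1/2$, Proposition 2.2 therefore returns a point whose $y$-part satisfies
$$f(c+\rho y)\le f(c)+2\rho(\tau+20\gamma)\le f^*+\frac{3\rho^2}{16}<f^*+\Big(\frac\rho2\Big)^2.$$
We repeat each call $\tilde O(1)$ times and keep the best center. Evaluating $f$ takes time $O(N)$.

For the parameters, let $\bar s=\lfloor N/n\rfloor$ and
$$R=\big\lceil\max\{\gamma^{-4/11},\ \gamma^{-2/5}\,\bar s^{-1/10}\}\big\rceil,\qquad k=\min\{R,\bar s\}.\tag{8}$$
Then $R^5\sqrt k\ge\gamma^{-2}$, which gives (1). There are $O(\log(2/\varepsilon))$ stages, so property 2 keeps the support of $c$, and hence $q$, within $\tilde O(\gamma^{18}N)+s\cdot\mathrm{poly}$. The total time is $\tilde O(NR)+s\cdot\mathrm{poly}$, as claimed. ◀

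### 2.1 Extension to few points and to denser points

If the input size is measured by $ns$, the factor $s$ in the additive term disappears.

▶ **Corollary 2.10.** *For $n$ points with at most $s$ non-zero coordinates each, a $(1+\varepsilon)$-approximation can be computed with high probability in time $\tilde O(ns/\varepsilon^{2/11}+ns^{9/10}/\varepsilon^{1/5}+1/\varepsilon^{O(1)})$.*

**Proof.** Let $s/\varepsilon^C$ be the last term in Theorem 2.1. If $n\ge\varepsilon^{-C}$, it is at most $ns$.

Otherwise we use a sparse subspace embedding [17]. This is a random linear map to dimension $O(n^2/\varepsilon^2)$ that can be applied in time $O(ns)$. With probability at least $2/3$, it preserves all lengths in the span of $P$ within a factor $1\pm\varepsilon$. On the image, the gradient-descent algorithm of [2] finds an approximate center as an explicit convex combination in time $1/\varepsilon^{O(1)}$. The same combination of the original points is a $(1+O(\varepsilon))$-approximate center. Rescale $\varepsilon$, repeat $\tilde O(1)$ times and keep the best center. ◀

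For denser points, (1) also holds with $k=1$ and $R=\lceil(n/(\gamma^2N))^{1/3}\rceil$. Using this $R$ whenever it is smaller than the one in (8) gives time
$$\tilde O\big(N+N^{2/3}(n/\varepsilon)^{1/3}+s/\varepsilon^{O(1)}\big).$$
For $N=nd$, the first two terms are those of Carmon et al. [5].

### 2.2 Extension to the maximum margin problem

Given $a_1,\dots,a_n\in\mathbb B$, let $\mathrm{OPT}=\max_{v\in\mathbb B}\min_ia_i\cdot v$, and let $\gamma\le1/100$. Apply Proposition 2.2 with $\varphi\equiv-1$, $b_i=-\tau$ and the parameters (8). If $\tau\le\mathrm{OPT}-\gamma$, then $\tilde O(1)$ repetitions produce a vector of margin at least $\tau-\gamma$ with high probability. The margin of a vector can be checked in time $O(N)$. Binary search over $\tau\in[-1,1]$ therefore finds, with high probability, a vector of margin at least $\mathrm{OPT}-3\gamma$ in time
$$\tilde O\big(N\gamma^{-4/11}+N^{9/10}n^{1/10}\gamma^{-2/5}+s\gamma^{-O(1)}\big).$$
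This improves the leading term $N\gamma^{-2/3}$ of [10], with a larger additive term. The lower bound of [13] does not apply, since our algorithm reads individual rows and columns.

## 3 Conclusion

We gave a randomized $(1+\varepsilon)$-approximation for MEB whose leading term is at most $\tilde O(N/\varepsilon^{1/5})$ in every dimension, and $\tilde O(N/\varepsilon^{2/11})$ when $N/n\ge\varepsilon^{-2/11}$. For large sparse inputs, this improves on $O(nd/\varepsilon)$ and on the exponent $1/3$ of methods based on matrix-vector products. The additive term is too large for practical use. It remains open whether this term can be made small and whether the leading term can be reduced to $\tilde O(N)$.

## References

1. Z. Allen-Zhu, Z. Liao, and Y. Yuan. Optimization algorithms for faster computational geometry. In *ICALP*, 2016.
2. M. Bădoiu and K. L. Clarkson. Smaller core-sets for balls. In *SODA*, 2003.
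3. S. Bubeck. Convex optimization: Algorithms and complexity. *Foundations and Trends in Machine Learning*, 8(3–4), 2015.
4. S. Bubeck, B. Klartag, Y. T. Lee, Y. Li, and M. Sellke. Chasing nested convex bodies nearly optimally. In *SODA*, 2020.
5. Y. Carmon, A. Jambulapati, Y. Jin, and A. Sidford. A whole new ball game: A primal accelerated method for matrix games and minimizing the maximum of smooth functions. In *SODA*, 2024.
6. Y. Carmon, Y. Jin, A. Sidford, and K. Tian. Coordinate methods for matrix games. In *FOCS*, 2020.
7. K. L. Clarkson. Las Vegas algorithms for linear and integer programming when the dimension is small. *J. ACM*, 42(2), 1995.
8. K. L. Clarkson, E. Hazan, and D. P. Woodruff. Sublinear optimization for machine learning. *J. ACM*, 59(5), 2012.
9. M. B. Cohen and R. Peng. $\ell_p$ row sampling by Lewis weights. In *STOC*, 2015.
10. I. Karmarkar, L. O'Carroll, and A. Sidford. Fast, parallel, query-efficient binary classification. arXiv:2607.04062, 2026.
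11. I. Karmarkar, L. O'Carroll, and A. Sidford. Solving matrix games with near-optimal matvec complexity. arXiv:2601.02347, 2026.
12. S.-S. Kim and B. Schwarzwald. A $(1+\varepsilon)$-approximation for the minimum enclosing ball problem in $\mathbb{R}^d$. In *EuroCG*, 2020.
13. G. Kornowski and O. Shamir. The oracle complexity of simplex-based matrix games. arXiv:2412.06990.
14. Y. T. Lee and A. Sidford. Efficient inverse maintenance and faster algorithms for linear programming. In *FOCS*, 2015.
15. T. Loginov, A. Gasnikov, Y. Dorn, A. Shestakov, N. Tupitsa, O. Osmanov, and D. Dvinskikh. The complexity of convex optimization with mismatched geometry. arXiv:2609.32910, 2026.
16. D. Martínez-Rubio and C. Guzmán. Stable movement for nondual Lipschitz convex optimization: Efficiency and nearly optimal oracle rates. arXiv:2609.20701, 2026.
17. J. Nelson and H. L. Nguyễn. OSNAP: Faster numerical linear algebra algorithms via sparser subspace embeddings. In *FOCS*, 2013.
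18. R. Panigrahy. Minimum enclosing polytope in high dimensions. arXiv:cs/0407020, 2004.
19. A. Saha, S. V. N. Vishwanathan, and X. Zhang. New approximation algorithms for minimum enclosing convex shapes. In *SODA*, 2011.
20. M. Sellke. Chasing convex bodies optimally. In *SODA*, 2020.
21. J. van den Brand, Y. T. Lee, A. Sidford, and Z. Song. Solving tall dense linear programs in nearly linear time. In *STOC*, 2020.
22. T. Zhang. Covering number bounds of certain regularized linear function classes. *J. Machine Learning Research*, 2, 2002.
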